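\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\pb}{\bar p}

\title{When Disagreement Is Worth Exactly Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A review queue can be ordered by an ensemble's mean probability, or by a score that also sees how the members differ. We determine when the second option gains nothing. Members are drawn independently from a case-specific positive, continuous density. Apart from a local bound on these densities, their distribution over cases is arbitrary. The main result classifies the calibrated ensembles for which the mean is enough at every budget and every size. Either the mean is a sufficient statistic, or the cases come from a mixture of exponential families with a common conjugate prior. In every other calibrated ensemble, disagreement strictly improves the queue at all sizes outside a set of density zero. Equivalently, if the predictive mean of such an exchangeable sequence depends only on the sample mean, then the sample mean is sufficient or the dependence is affine. The proof turns the question into detailed balance for a one-dimensional gas, and solves that equation for arbitrary measures. Under a smoothness condition we also prove a gap: the value of disagreement among $M$ members is either exactly zero or at least of order $M^{-4}$. Without calibration we give an exact criterion in place of a list.
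\end{abstract}

\section{Introduction}

An ensemble that screens cases for human review reports many probabilities for each case. Most systems average them and discard the rest. This is harmless if the discarded part says nothing about which labels are wrong. Otherwise some errors escape review that the same ensemble, with the same budget, could have exposed.

Bernardino and Aparicio \cite{source} isolate this question by freezing the classifier's labels and changing only the order of the queue. In their two-regime Gaussian model, scatter carries error information exactly when its variance differs between the regimes, and its effect on the conditional error probability is $O(1/M)$. They leave open what happens for other member distributions and for the mean-probability classifier used in their simulations.

We answer the first part of their question, when disagreement helps, with no parametric model. Two situations in which it cannot help follow from classical results. If all member distributions lie in one natural exponential family, the mean is sufficient. If the case distribution is conjugate, the posterior mean is affine in the sample mean. Our main result, Theorem~\ref{thm:main}, shows that for calibrated ensembles there is nothing else, apart from a discrete variant of the first situation. The second situation allows any number of regimes with very different scatter. Unequal scatter is therefore not the general criterion.

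Theorem~\ref{thm:gap} addresses the second part, how the opportunity changes with $M$. In a smooth ensemble its size cannot decay faster than $M^{-4}$ unless it was zero from the start.

\section{Related work}

\subsection{Uncertainty scores and selective prediction}

The best queue ranks cases by conditional error probability \cite{chow}. Paplh\'am et al.\ \cite{paplham} derive and compare the optimal scores for several uncertainty tasks in terms of exact aleatoric and epistemic components. We ask what is optimal when only $M$ members are seen. Our measure of the value of disagreement is the grouping loss \cite{kull} incurred by replacing the members with their mean. The closest work is \cite{source}, whose frozen-label comparison we adopt.

Ignatiadis et al.\ \cite{aurora} estimate a unit's mean from replicates with an unknown, unit-specific distribution. They motivate using all the replicates by remarking that their average is suboptimal unless it is sufficient. Theorem~\ref{thm:main} proves that principle in our setting and identifies its only exception.

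\subsection{Sufficiency and conjugacy}

The Darmois--Koopman--Pitman theorem starts from a statistic that is sufficient for the whole parameter. Our hypothesis is much weaker, since it concerns one posterior expectation. Jewell \cite{jewell} showed that conjugate priors give affine posterior means, and Diaconis and Ylvisaker \cite{dy} proved a converse within a given exponential family. We assume neither the family nor the affine form. Johnson's sufficientness postulate and its extensions \cite{zabell,sariev} do deduce a linear rule from a restriction on what the rule may depend on, but they restrict the whole predictive distribution. See \cite{fortini} for a survey.

\subsection{Collision invariants}

In kinetic theory, additive quantities conserved by collisions are combinations of mass, momentum and energy. Spohn \cite{spohn} proves a result of this kind for general dispersion relations, for integrable functions in dimension at least two. Itoh \cite{itoh} uses detailed balance between two species to recover a probabilistic characterisation, assuming positive $C^2$ densities. Our equation is one-dimensional and its unknowns may be singular measures. To exclude those, we use a local, approximate form of the cumulant argument behind the P\'olya and Kac--Bernstein characterisations of the normal law \cite{klr}.

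\section{Materials and methods}

\subsection{A general ensemble}

A case has a label $Y\in\{0,1\}$ and a member law $F$ on $(0,1)$. Given both, the members' positive-class probabilities $p_1,p_2,\dots$ are independent with law $F$. This describes independent training seeds, dropout passes and independent posterior samples. The joint law of $(Y,F)$ is arbitrary, subject to one standing assumption.

\begin{quote}
\textbf{(A)} $F$ has a positive continuous density $f$ on $(0,1)$. For each compact $J\subset(0,1)$, $\sup_Jf$ is bounded by a constant that does not depend on the case.
\end{quote}

The simulated ensembles of \cite{source} satisfy (A). Let $T$ and $\sigma^2$ be the mean and variance of $F$, and let $\eta=P(Y=1\mid F)$. Thus $T$ is the output of the infinite ensemble. We call the ensemble \emph{calibrated} if $P(Y=1\mid T)=T$. Sampling from the posterior of a correctly specified Bayesian model gives the stronger property $\eta=T$. Throughout, smooth means $C^\infty$.

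\subsection{The value of disagreement}

Write $\pb=M^{-1}\sum_{m\le M}p_m$ and freeze the label $\hat Y=\mathbf 1\{\pb\ge1/2\}$. Put
\[
\pi_M=P(Y=1\mid p_1,\dots,p_M),\qquad r_M(\pb)=P(Y=1\mid\pb),\qquad
D_M=\E\,(\pi_M-r_M(\pb))^2 .
\]
The function $r_M$ is the reliability curve, and $D_M$ is the \emph{value of disagreement}.

A queue with budget $b$ selects a case with probability $Q\in[0,1]$, where $\E Q=b$. Let $C(b)$ be the largest value of $\E[Q\,\mathbf 1\{\hat Y\ne Y\}]$ when $Q$ may depend on all $M$ members. Let $\bar C(b)$ be the largest value when it may depend only on $\pb$. Dividing by $P(\hat Y\neq Y)$ gives the population version of ErrorCapture in \cite{source}. The benchmark $\bar C$ covers entropy and every recalibration of the mean.

\begin{proposition}[Value and captured errors]\label{prop:queue}
$\tfrac12D_M\le\sup_b\{C(b)-\bar C(b)\}\le\tfrac12\sqrt{D_M}$.
\end{proposition}

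So $D_M>0$ exactly when the members improve the queue at some budget. We call disagreement \emph{worthless} if $D_M=0$ for every $M$.

\subsection{Shapes and collisions}\label{sec:shapes}

Every member density can be written uniquely as
\[
f(x)=g(x)\,e^{\theta x-K_g(\theta)},\qquad K_g(\theta)=\ln\int_0^1e^{\theta x}g(x)\,dx,
\]
where $g$ is a probability density with $g(1/3)=g(2/3)$. We call $g$ the \emph{shape} of the case. It labels the natural exponential family that contains $F$, and plays the part of a regime. There may be uncountably many shapes.

The map $K_g'$ is an increasing analytic bijection from $\mathbb R$ to $(0,1)$, and $T=K_g'(\theta)$. Let $\theta_g$ be its inverse, and define
\[
V_g(t)=K_g''(\theta_g(t))=1/\theta_g'(t),\qquad \gamma_g(t)=\bigl(\theta_g(t),K_g(\theta_g(t))\bigr).
\]
Then $\sigma^2=V_g(T)$, and $\gamma_g$ traces the graph of $K_g$, parametrised by its slope. Let $\nu$ be the law of the shape and $\mu_g$ the conditional law of $T$ given $g$.

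Fix two shapes $g_1,g_2$, and abbreviate their subscripts to $1,2$. For $x\ne y$ in $(0,1)$ there is exactly one other pair $(x^*,y^*)$ with
\begin{equation}\label{eq:collision}
\gamma_1(x^*)+\gamma_2(y^*)=\gamma_1(x)+\gamma_2(y),
\end{equation}
as shown in the Appendix. Put $\iota(x,y)=(x^*,y^*)$ and $\iota(x,x)=(x,x)$. We call $\iota$ the \emph{collision map}. If $\theta$ is read as momentum and $K_g(\theta)$ as energy, then $T$ is velocity and Eq.~\eqref{eq:collision} describes an elastic collision between two species of particle on a line.

\section{Results}

\subsection{When is disagreement worthless?}

The first result needs no calibration.

\begin{theorem}[Worthless disagreement is detailed balance]\label{thm:balance}\leavevmode
\begin{enumerate}
\item[(i)] If $\eta$ is almost surely a function of $T$, then $D_M\to0$. Otherwise $\liminf_MD_M>0$.
\item[(ii)] Either disagreement is worthless, or $\sum_{M:\,D_M=0}1/M<\infty$.
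\item[(iii)] Disagreement is worthless if and only if $\eta=h(T)$ for some function $h$ and, for $\nu\otimes\nu$-almost every pair of shapes, the collision map sends the signed measure
\begin{equation}\label{eq:balance}
(h(x)-h(y))\,\mu_1(dx)\,\mu_2(dy)
\end{equation}
to its negative.
\end{enumerate}
\end{theorem}

We call a pair of shapes \emph{balanced} if it has the property in (iii). Under calibration, all solutions can be listed.

\begin{theorem}[Classification]\label{thm:main}
In a calibrated ensemble, disagreement is worthless if and only if $\eta=T$ and at least one of the following holds.
\begin{enumerate}
\item[(a)] \emph{One family.} Almost all cases have the same shape. The law of $T$ is arbitrary.
\item[(b)] \emph{Conjugate mixture.} There are constants $0<\alpha<\beta$ such that, given almost any shape $g$, the density of $\theta$ is proportional to $e^{\alpha\theta-\beta K_g(\theta)}$. The law of the shape is arbitrary.
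\item[(c)] \emph{Discrete coincidence.} $T$ is independent of the shape, its support has no accumulation point in $(0,1)$, and almost all the curves $\gamma_g$ agree on that support up to translation.
\end{enumerate}
In cases (a) and (c) the mean is sufficient: the law of $T$ given the members depends only on $\pb$ and $M$. In case (b),
\begin{equation}\label{eq:affine}
\pi_M=\frac{M\pb+\alpha}{M+\beta}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is the main result. When $\eta=T$ we have $\pi_M=\E[p_{M+1}\mid p_1,\dots,p_M]$, so it is also a statement about exchangeable sequences satisfying (A). \emph{If the predictive mean is a function of the sample mean at every sample size, then the sample mean is sufficient for $T$ or the function is affine.}

The theorem gives a simple test. Suppose a calibrated ensemble has continuously distributed $T$, its scatter $\sigma^2$ is not a function of $T$, and its reliability curve is not affine for at least one $M$. These three facts exclude (c), (a) and (b), respectively. By Theorem~\ref{thm:balance}(ii), entropy is then strictly suboptimal at some budget, for all $M$ outside a set of density zero. In the other direction, mix any two shapes as in (b) with $\beta=2\alpha$. The members eventually identify the regime, yet entropy is exactly optimal at every size and budget.

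The collision picture explains the list. Identical particles on a line merely exchange velocities, so every velocity distribution is balanced. This is (a). Different species can balance in a Gibbs state with a common temperature and drift. This is (b). The main work is to show that a balanced pair of measures is either discrete or smooth.

For a miscalibrated ensemble, the same argument shows that only sufficiency survives a change in the mix of cases.

\begin{theorem}[Only sufficiency survives reweighting]\label{thm:shift}
Let $\eta=h(T)$, where $h$ is smooth and $h'>0$ on $(0,1)$. Reweight the cases in proportion to $w(T)$, where $w$ is positive, bounded and measurable, and $w(T)$ is not almost surely constant. Disagreement is worthless both before and after the reweighting if and only if (a) or (c) holds.
\end{theorem}

\subsection{How small can a non-zero value be?}

Now let $\eta=T$. By Theorem~\ref{thm:balance}(i), this is the only calibrated case in which $D_M\to0$. Here $D_M\le\E(T-\pb)^2\le1/(4M)$. Call the ensemble \emph{regular} if its reliability curve has a first-order expansion $r_M(t)\approx t+c(t)/M$. Precisely, we require a smooth function $c$ on $(0,1)$ such that, for every compact $J\subset(0,1)$,
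\begin{equation}\label{eq:regular}
\E\bigl[\,|M(r_M(\pb)-\pb)-c(\pb)|\,;\ \pb\in J\bigr]\to0 .
\end{equation}
This condition concerns the mean alone, and holds for smooth models with any set of regimes.

\begin{proposition}[Smooth models are regular]\label{prop:regular}
Let $\eta=T$ and $f=f_{T,Z}$, where $Z$ is an arbitrary random regime and $f_{t,z}$ has mean $t$. Let $T$ have density $q_z$ given $Z=z$, with $q=\E q_Z>0$ on $(0,1)$. Suppose that $t\mapsto q_z(t)$ and $t\mapsto f_{t,z}\in L^2(0,1)$ are smooth. Suppose that they and each of their derivatives are bounded uniformly in $z$, locally uniformly in $t$. Then the ensemble is regular, with $c=(qv)'/q$ and $v(t)=\E[\sigma^2\mid T=t]$.
\end{proposition}

Write $D_M(J)=\E[(\pi_M-r_M(\pb))^2;\ \pb\in J]$ for the part of the value that comes from a compact interval $J\subset(0,1)$.

\begin{theorem}[Gaps in the rate]\label{thm:gap}
For a regular ensemble with $\eta=T$, exactly one of the following holds.
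\begin{enumerate}
\item[(i)] $\liminf_MM^2D_M(J)>0$ for some $J$.
\item[(ii)] $D_M(J)=\Theta(M^{-4})$ for every sufficiently large $J$.
\item[(iii)] $D_M=0$ for every $M$.
\end{enumerate}
All three occur. In particular, $\liminf_MM^4D_M=0$ forces disagreement to be worthless. In cases (ii) and (iii),
\begin{equation}\label{eq:expansion}
\pi_M=\pb+\frac{c(\pb)}M+\frac{c(\pb)c'(\pb)+\frac12c''(\pb)\,\sigma^2}{M^2}+o(M^{-2})
\end{equation}
in $L^2$ on each event $\{\pb\in J\}$.
\end{theorem}

Away from the endpoints, no decay exponent lies strictly between $2$ and $4$, and no finite exponent exceeds $4$. The Appendix proves all the statements.

\section{Discussion}

Whether the members can recognise a regime and whether the regime matters for review are separate questions. The conjugate mixtures separate them completely. Their regimes can differ as much as we like, but all of them shrink the observed mean by the same rule.

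Even the sign of the scatter effect is not fixed. In case (ii) of Theorem~\ref{thm:gap}, scatter enters Eq.~\eqref{eq:expansion} through $c''$, the curvature of the first correction to the reliability curve. Among cases labelled positive, more scatter means more risk where $c$ is concave and less risk where it is convex.

For a well-specified Bayesian ensemble, $T$ already contains all that $F$ says about the label. Disagreement can then help only by improving the estimate of $T$ from finitely many members. Theorem~\ref{thm:main} shows that it does so outside a short list of exceptions. The optimal score is obtained by predicting a further member, so it can be learned without labels by the regression method of \cite{aurora}.

\section{Conclusions and future work}

For a calibrated ensemble satisfying (A), averaging loses nothing only under sufficiency or conjugacy. In all other cases the members can improve the queue at almost every size. For regular ensembles the improvement at the best budget is at least of order $M^{-4}$.

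The results concern binary labels, conditionally independent members with densities, and population-optimal scores. A strictly positive gain may still be too small to matter in practice. For miscalibrated ensembles we give an exact criterion and a reweighting theorem, but we do not list the solutions of the balance equation. That list and the multiclass problem remain open.

\appendix
\section{Proofs}

\subsection{The queue and the balance criterion}

\textbf{Proposition~\ref{prop:queue}.} Let $e$ and $\bar e$ be the conditional error probabilities given the members and given $\pb$. Then $\bar e=\E[e\mid\pb]$ and $|e-\bar e|=|\pi_M-r_M(\pb)|$. Write $G=\sup_b\{C(b)-\bar C(b)\}$. For $\lambda\in[0,1]$,
\[
\E(e-\lambda)_+=\sup_b\{C(b)-\lambda b\}\le\E(\bar e-\lambda)_++G.
\]
Integrating over $\lambda$ gives $G\ge\frac12(\E e^2-\E\bar e^2)=\frac12D_M$. For any queue with budget $b$,
\[
\E[eQ]\le\E[\bar eQ]+\E(e-\bar e)_+\le\bar C(b)+\tfrac12\sqrt{D_M}.\tag*{$\square$}
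\]

\begin{lemma}\label{lem:overlap}
If $W=W(F)$ is the limit in probability of functions $\phi_M(\pb)$ along a subsequence, then $W$ is almost surely a function of $T$.
\end{lemma}

\begin{proof}
Along a further subsequence, the convergence holds conditionally on almost every $F$. Draw $F_1,F_2$ conditionally independently given $T$. Prokhorov's theorem \cite{prokhorov} states that standardised sums of i.i.d.\ variables with a density and finite variance converge to the normal law in total variation. So the laws of $\sqrt M(\pb-T)$ under $F_1$ and $F_2$ converge in total variation to two equivalent measures. Events determined by $\pb$ whose probabilities tend to one under $F_1$ therefore have the same property under $F_2$. Hence $W(F_1)=W(F_2)$ almost surely.
\end{proof}

\textbf{The collision map.} Put $P=\theta_1(x)+\theta_2(y)$ and $\theta=\theta_1(x)$. For fixed $P$, the second coordinate of $\gamma_1(x)+\gamma_2(y)$ is $H_P(\theta)=K_1(\theta)+K_2(P-\theta)$. We have $H_P''>0$, and $H_P'=x-y$ tends to $\pm1$ as $\theta\to\pm\infty$. Let $\theta_P$ be the minimiser and put
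\[
\zeta=\operatorname{sign}(\theta-\theta_P)\sqrt{H_P(\theta)-H_P(\theta_P)}.
\]
Taylor's formula shows that $\zeta$ is smooth with $\partial_\theta\zeta>0$. Thus $(P,\zeta)\in\mathbb R^2$ are global smooth coordinates on $(0,1)^2$. The level sets of $\gamma_1(x)+\gamma_2(y)$ are the pairs $(P,\pm\zeta)$, and $\iota$ is the diffeomorphism $\zeta\mapsto-\zeta$. Moreover,
\begin{equation}\label{eq:zeta}
x-y=2\zeta\,\partial_\theta\zeta,\qquad \frac{x-y}{\zeta}\,d\theta_1\,d\theta_2=2\,dP\,d\zeta .
\end{equation}

\textbf{Theorem~\ref{thm:balance}.} The infinite member sequence determines $F$, so $\pi_M\to\eta$ in $L^2$. If $D_M\to0$ along a subsequence, Lemma~\ref{lem:overlap} makes $\eta$ a function of $T$. Conversely, if $\eta=h(T)$, then $\limsup D_M\le\E(h(T)-\tilde h(T))^2$ for every bounded continuous $\tilde h$. The right side can be made arbitrarily small. This proves (i).

Take two independent cases, with subscripts $1,2$. For lists $a,a'\in(0,1)^n$ with equal sums, put
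\[
L_{a,a'}=\prod_{i=1}^nf_1(a_i)f_2(a_i').
\]
By (A), these variables are bounded, the members have a positive joint density, and $\pi_n$ has the continuous version $a\mapsto\E[\eta\prod f(a_i)]/\E[\prod f(a_i)]$. If this is a function of the sum almost everywhere, continuity makes it one everywhere. Therefore $D_n=0$ if and only if
\begin{equation}\label{eq:moments}
\E[(\eta_1-\eta_2)L_{a,a'}]=0
\end{equation}
for all such lists of length $n$.

For (ii) we use the standard argument for the M\"untz--Sz\'asz theorem \cite{rudin}. Suppose the sum in (ii) diverges. Fix $a,a'$ of any length $n$, and let $U\in(0,1]$ be a constant multiple of $f_1(1/2)f_2(1/2)$. The function
\[
z\mapsto\E[(\eta_1-\eta_2)L_{a,a'}U^z]
\]
is bounded and continuous on $\operatorname{Re}z\ge0$, and holomorphic in the interior. Appending copies of $1/2$ to both lists shows that it vanishes at $M-n$ whenever $M>n$ and $D_M=0$. By the Blaschke condition, a bounded holomorphic function on the half-plane vanishes identically if its positive integer zeros have a divergent sum of reciprocals. Taking $z=0$ gives Eq.~\eqref{eq:moments} for every $n$.

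For (iii), the variables $L_{a,a'}$ and the constant $1$ form a class closed under multiplication. By the monotone class theorem, disagreement is worthless if and only if $\E[\eta_1-\eta_2\mid\mathcal G]=0$, where $\mathcal G$ is the $\sigma$-field that they generate. We claim that
\[
\mathcal G=\sigma(g_1,g_2,\Gamma),\qquad\Gamma=(\Gamma^{(1)},\Gamma^{(2)})=\gamma_{g_1}(T_1)+\gamma_{g_2}(T_2).
\]
One inclusion follows from
\begin{equation}\label{eq:L}
L_{a,a'}=\exp\Bigl(\Gamma^{(1)}\sum_ia_i-n\Gamma^{(2)}\Bigr)\prod_ig_1(a_i)g_2(a_i').
\end{equation}
For the other, let $x\in(0,1)$ be rational and put $\lambda=3x-1$. Then
\[
\frac{g_1(x)}{g_1(1/3)}=\frac{f_1(x)}{f_1(1/3)^{1-\lambda}f_1(2/3)^{\lambda}}.
\]
A positive integer power of the right side is $\prod f_1(a_i)/\prod f_1(a_i')=L_{a,a}/L_{a',a}$, for two lists with equal lengths and sums. By continuity and normalisation, $g_1$ is $\mathcal G$-measurable. So is $g_2$. Equation~\eqref{eq:L} with $n=1$, at two points, then recovers $\Gamma$.

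By (i), worthlessness requires $\eta=h(T)$. Given this, $\E[\eta_1-\eta_2\mid\mathcal G]=0$ says that, for almost every pair of shapes, the image of the measure \eqref{eq:balance} under $\gamma_1(x)+\gamma_2(y)$ is zero. Equivalently, its image under $(P,|\zeta|)$ is zero. This says that $\iota$ reverses its sign. \qed

\subsection{Solving the balance equation}

In this subsection $g_1\ne g_2$. Then the zeros of $V_1-V_2$ have no accumulation point in $(0,1)$. Otherwise analyticity would give $V_1=V_2$, so $\theta_1-\theta_2$ would be constant. Then $g_2$ would be an exponential tilt of $g_1$, and the normalisation would force $g_1=g_2$.

Let $h$ be smooth with $h'>0$. By Eq.~\eqref{eq:zeta}, $k=(h(x)-h(y))/\zeta$ extends to a smooth positive function on $(0,1)^2$. Since $\iota$ reverses $\zeta$ and fixes the diagonal, a pair is balanced exactly when
\begin{equation}\label{eq:invariant}
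k\cdot(\mu_1\otimes\mu_2)\ \text{ is invariant under }\iota .
\end{equation}

\begin{lemma}[Discrete or smooth]\label{lem:rigid}
If probability measures $\mu_1,\mu_2$ on $(0,1)$ satisfy \eqref{eq:invariant}, then one of the following holds.
\begin{enumerate}
\item[(D)] $\mu_1=\mu_2$, their support has no accumulation point in $(0,1)$, and $\gamma_1-\gamma_2$ is constant on it.
\item[(S)] Both have smooth positive densities on all of $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the supports agree.} Let $s_j(t,t')$ be the slope of the chord of $\gamma_j$ between $t$ and $t'$. It lies strictly between $t$ and $t'$ and increases strictly in each argument. If $x>y$, then $x^*<x$ and $y^*>y$, and these inequalities reverse if $x<y$. By Eq.~\eqref{eq:collision}, $s_1(x,x^*)=s_2(y,y^*)$.

Let $S_1,S_2$ be non-empty, relatively closed subsets of $(0,1)$ with $S_1\times S_2$ invariant. We show that $S_1=S_2$. Suppose $x\in S_1\setminus S_2$. Colliding $x$ with the nearest point of $S_2$ on one side produces a point of $S_2$ on the other side. So there are nearest points $t_-<x<t_+$ on both sides. The collision of $(x,t_-)$ has $y^*\ge t_+$, whence
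\[
s_2(t_-,t_+)\le s_2(t_-,y^*)=s_1(x,x^*)<x.
\]
The collision of $(x,t_+)$ gives $s_2(t_-,t_+)>x$ in the same way, a contradiction. By symmetry, $S_1=S_2$. In particular, $\mu_1$ and $\mu_2$ have a common support $S$.

\emph{Step 2: the support is discrete or contains an interval.} Let $(t_-,t_+)$ be a gap of $S$ with both endpoints in $S$. The collision of $(t_+,t_-)$ has $x^*\le t_-$ and $y^*\ge t_+$. Hence
\[
s_1(t_-,t_+)\ge s_1(x^*,t_+)=s_2(t_-,y^*)\ge s_2(t_-,t_+).
\]
Exchanging the species gives the reverse inequality between the outer terms. So $x^*=t_-$ and $y^*=t_+$, and $\gamma_1-\gamma_2$ takes the same value at both ends of the gap.

If $S$ has no accumulation point in $(0,1)$, it follows that $\gamma_1-\gamma_2$ is constant on $S$. Then $\iota(x,y)=(y,x)$ on $S\times S$. Balance gives $\mu_1\{x\}\mu_2\{y\}=\mu_1\{y\}\mu_2\{x\}$, and summing over $y$ proves (D).

Otherwise, note that $\int(1/V_1-1/V_2)\,dt=0$ across each gap, so each gap contains a zero of $V_1-V_2$. Gaps therefore cannot accumulate inside $(0,1)$. Since $S$ has an accumulation point, it contains an open interval $I$. Shrink $I$ so that $V_1\ne V_2$ on it.

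\emph{Step 3: a density bound at every point of $I$.} Fix $t_0\in I$. We prove
\begin{equation}\label{eq:upper}
\sup_{\delta>0}\ \mu_j(t_0-\delta,t_0+\delta)/\delta<\infty,\qquad j=1,2.
\end{equation}
Let $B_j(t)$ be the height of $\gamma_j(t)$ above the tangent line at $\gamma_j(t_0)$. Use the smooth coordinates
\[
X_1=\operatorname{sign}(x-t_0)\sqrt{2B_1(x)},\qquad X_2=\operatorname{sign}(y-t_0)\sqrt{2B_2(y)},\qquad R^2=X_1^2+X_2^2 .
\]
The map $\iota$ fixes the origin and preserves $R$. Its derivative there is thus orthogonal. This derivative preserves $dP=V_1^{-1/2}dX_1+V_2^{-1/2}dX_2$, with $V_j$ evaluated at $t_0$, and is not the identity. It is therefore the reflection $(X_1,X_2)\mapsto(\tilde X_1,\tilde X_2)$, where
\[
\tilde X_1=X_1\cos\omega+X_2\sin\omega,\qquad\tilde X_2=X_1\sin\omega-X_2\cos\omega,
\]
\[
\cos\omega=\frac{V_2-V_1}{V_1+V_2},\qquad\sin\omega=\frac{2\sqrt{V_1V_2}}{V_1+V_2}.
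\]
Both $\cos\omega$ and $\sin\omega$ are non-zero.

For real $n\ge1$, let $\langle\cdot\rangle$ denote expectation under the probability measure proportional to $e^{-nR^2/2}\mu_1\otimes\mu_2$. Under it $X_1$ and $X_2$ are independent. Put $m_\ell=\langle R^\ell\rangle$. The constants below do not depend on $n$.

By \eqref{eq:invariant}, $\langle\phi\rangle=\langle(\phi\circ\iota)\,k/(k\circ\iota)\rangle$ for bounded $\phi$ supported in $\{R\le1\}$. On that disc, $k/(k\circ\iota)=1+O(R)$ and $X_j\circ\iota=\tilde X_j+O(R^2)$. Outside it, $R^\ell\le R^{\ell+1}$. Consequently
\begin{equation}\label{eq:approx}
\langle X_j^\ell\rangle=\langle\tilde X_j^\ell\rangle+O(m_{\ell+1}),\qquad1\le\ell\le6 .
\end{equation}
The cumulant $\kappa_\ell$ is a linear combination of products of moments of total order $\ell$. H\"older's inequality gives $m_im_{i'}\le m_{i+i'}$. So Eq.~\eqref{eq:approx} also holds for cumulants. By independence,
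\[
\sum_j|\kappa_\ell(X_j)|\le\bigl(|\cos\omega|^\ell+|\sin\omega|^\ell\bigr)\sum_j|\kappa_\ell(X_j)|+O(m_{\ell+1}).
\]
For $\ell\ge3$ the factor in brackets is less than one. Hence
\begin{equation}\label{eq:cumulant}
\kappa_\ell(X_j)=O(m_{\ell+1}),\qquad3\le\ell\le6 .
\end{equation}

Expanding sixth moments in cumulants now gives $m_6\le C(m_2^3+m_7)$. The origin is in the support, so $\langle R^7;R>\delta\rangle$ decays exponentially in $n$ for each $\delta>0$, and $m_2\to0$. The origin is not isolated in the support, so $m_2\ge c_\varepsilon e^{-\varepsilon n}$ for every $\varepsilon>0$, with $c_\varepsilon>0$. Using $m_7\le\delta m_6+\langle R^7;R>\delta\rangle$ with $C\delta<1/2$, we obtain $m_6=O(m_2^3)$. Thus $m_\ell=O(m_2^{\ell/2})$ for $\ell\le6$.

Put $u(n)=\langle X_1^2\rangle$. Equation~\eqref{eq:approx} with $\ell=2$ gives
\[
\sin^2\!\omega\,\bigl(u-\langle X_2^2\rangle\bigr)=2\sin\omega\cos\omega\,\langle X_1\rangle\langle X_2\rangle+O(m_2^{3/2}).
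\]
So $m_2\le2u+C\sqrt{um_2}+o(m_2)$, and hence $m_2=O(u)$. By Eq.~\eqref{eq:cumulant}, with cumulants taken for $X_1$,
\[
\langle X_1^4\rangle=\kappa_4+4\kappa_3\kappa_1+3u^2-2\kappa_1^4\le3u^2+O(u^{5/2}).
\]
Differentiation in $n$ gives $u'=-\frac12(\langle X_1^4\rangle-u^2)$. Therefore $(1/u)'\le1+C\sqrt u$ for large $n$. The function $\max(1/u,n/2)$ then has derivative at most $1+Cn^{-1/2}$ almost everywhere. It follows that $1/u\le n+C\sqrt n$, and so
\[
u(n)\ge n^{-1}-Cn^{-3/2}.
\]
The logarithmic derivative of $\int e^{-nX_1^2/2}d\mu_1$ is $-u/2$, so this integral is $O(n^{-1/2})$. Hence $\mu_1\{|X_1|\le n^{-1/2}\}=O(n^{-1/2})$. This is \eqref{eq:upper} for $j=1$, and $j=2$ is symmetric.

\emph{Step 4: smoothness somewhere.} For each integer $N$, the set of $t_0\in I$ at which both suprema in \eqref{eq:upper} are at most $N$ is closed in $I$. By Baire's theorem, one of these sets contains an interval. On it, $\mu_1$ and $\mu_2$ have bounded densities $\varphi_1,\varphi_2$. Near a diagonal point over this interval,
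\[
\varphi_1(x)\varphi_2(y)=\Lambda(x,y)\,\varphi_1(x^*)\varphi_2(y^*)\quad\text{almost everywhere},
\]
with $\Lambda$ smooth and positive. All four partial derivatives of $(x^*,y^*)$ are non-zero there, by the formula for the reflection.

Integrate against a smooth bump function of $y$. The left side becomes a positive multiple of $\varphi_1(x)$. The right side is continuous in $x$. To see this, approximate each $\varphi_j$ in $L^1$ by uniformly bounded continuous functions. The substitutions $y\mapsto x^*$ and $y\mapsto y^*$ show that the integrals converge uniformly in $x$. So $\varphi_1$, and likewise $\varphi_2$, has a continuous version on a smaller interval.

This interval lies in $S$, so it contains a point at which both densities are positive. Near the corresponding diagonal point, take logarithms and integrate against a bump function of $y$ again. Substitute $y\mapsto x^*$ in the term $\ln\varphi_1(x^*)$, and $y\mapsto y^*$ in the term $\ln\varphi_2(y^*)$. On the right side, $x$ then appears only in smooth kernels. Thus $\varphi_1$ is smooth near this point, and so is $\varphi_2$.

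\emph{Step 5: smoothness everywhere.} Let $U_j$ be the set of points near which $\mu_j$ has a smooth positive density. Then $U_1\times U_2$ is the corresponding set for $\mu_1\otimes\mu_2$, so it is invariant. Its connected component $I_1\times I_2$ through the diagonal point of Step 4 is invariant too. Applying Step 1 to the closures gives $I_1=I_2=(t_-,t_+)$.

Suppose $t_+<1$. For $y$ slightly below $t_+$, the boundary point $(t_+,y)$ of the square maps to a boundary point near $(t_+,t_+)$ with $x^*<t_+$. Hence $y^*=t_+$, and
\[
\gamma_2(y)=\gamma_1(x^*)+\gamma_2(t_+)-\gamma_1(t_+).
\]
An arc of $\gamma_2$ is thus a translate of an arc of $\gamma_1$. Then $V_1=V_2$ on an interval, which is impossible. So $t_+=1$, and in the same way $t_-=0$. This proves (S).
\end{proof}

\begin{lemma}[Smooth collision invariants]\label{lem:invariants}
If $A_1,A_2$ are smooth and $A_1(x)+A_2(y)$ is invariant under $\iota$, then
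\[
V_1(t)A_1'(t)=V_2(t)A_2'(t)=\alpha-\beta t
\]
for some constants $\alpha,\beta$.
\end{lemma}

\begin{proof}
Put $c_j=V_jA_j'$, the derivative of $A_j$ with respect to $\theta_j$. Fix $t$ and a small $d>0$. Choose for each $j$ the interval of $\theta$ of length $d$ on which $K_j'$ has average $t$. The two corresponding chords both equal the vector $(d,td)$, so their endpoints form a collision. Invariance says that $c_1\circ K_1'$ and $c_2\circ K_2'$ have equal averages over their intervals. On its interval, $K_j'$ has mean $t$ and variance $V_j(t)^2d^2/12+o(d^2)$. So these averages are
\[
c_j(t)+\tfrac1{24}c_j''(t)V_j(t)^2d^2+o(d^2).
\]
It follows that $c_1=c_2$, and then that $c_1''(V_1^2-V_2^2)=0$. Since $V_1\ne V_2$ on a dense set, $c_1$ is affine.
\end{proof}

\subsection{The classification}

\textbf{Theorem~\ref{thm:main}.} Given the members and the shape, the law of $T$ is proportional to
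\begin{equation}\label{eq:posterior}
\exp\{M[\pb\,\theta_g(t)-K_g(\theta_g(t))]\}\,\mu_g(dt).
\end{equation}
In cases (a) and (c), the normalised law does not depend on $g$, so the mean is sufficient. In case (b), the posterior density of $\theta$ is proportional to $\exp\{(M\pb+\alpha)\theta-(M+\beta)K_g(\theta)\}$. Its derivative integrates to zero, which is the classical calculation \cite{jewell,dy} giving Eq.~\eqref{eq:affine} for each shape. Thus in all three cases $\eta=T$ implies $D_M=0$.

Conversely, suppose disagreement is worthless. Theorem~\ref{thm:balance} gives $\eta=h(T)$, and calibration gives $h(T)=T$. By Fubini's theorem there is a shape $g_1$ that is balanced with $\nu$-almost every $g_2$. If almost every $g_2$ equals $g_1$, we have (a). Otherwise apply Lemma~\ref{lem:rigid} to the balanced pairs with $g_2\ne g_1$. The measure $\mu_{g_1}$ determines which alternative holds, so it is the same for all of them. Alternative (D) gives (c).

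Under (S), let $\rho_j$ be the density of $\theta$ given $g_j$. By Eq.~\eqref{eq:zeta}, the measure $k\,d\theta_1d\theta_2$ is invariant when $h(t)=t$. So \eqref{eq:invariant} makes $\ln\rho_1+\ln\rho_2$ invariant. Lemma~\ref{lem:invariants} gives
\[
(\ln\rho_j)'=\alpha-\beta K_j'.
\]
The constants are determined by $g_1$, so they are common to almost all shapes. If $\beta\le0$, then $\ln\rho_1$ is convex on $\mathbb R$ and $\rho_1$ is not integrable. So $\beta>0$. Integrability also requires $\alpha-\beta K_1'$ to change sign, which gives $0<\alpha<\beta$. This is (b). \qed

\medskip
\textbf{Theorem~\ref{thm:shift}.} Conditions (a) and (c) are preserved by reweighting, and they imply sufficiency by Eq.~\eqref{eq:posterior}. This proves one direction.

For the other, reweighting replaces $\nu$ by an equivalent measure and $\mu_g$ by a multiple of $w\mu_g$. Choose $g_1$ that is balanced with almost every $g_2$ in both ensembles. If neither (a) nor (c) holds, then as above a set of shapes $g_2\ne g_1$ has positive measure, and (S) holds for almost all of them. In particular, $T$ has a density.

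Fix one such $g_2$. The measures $w\mu_j$ are not discrete, so Lemma~\ref{lem:rigid} gives them smooth positive densities too. After a change on a Lebesgue-null set, $w$ is therefore smooth and positive. Dividing the two invariant measures in \eqref{eq:invariant} shows that $\ln w(x)+\ln w(y)$ is invariant. Lemma~\ref{lem:invariants} gives $(V_1-V_2)w'=0$. So $w(T)$ is almost surely constant, a contradiction. \qed

\subsection{The rates}

\textbf{Proposition~\ref{prop:regular}.} Let $\chi$ be smooth, compactly supported in $(0,1)$ and equal to one near $J$. Let $\psi=\psi_{t,z}$ be the characteristic function of $p_1-t$ under $f_{t,z}$. The two measures
\[
\E[\chi(T);\ \pb\in\cdot\,],\qquad\E[\chi(T)M(T-\pb);\ \pb\in\cdot\,]
\]
have Fourier transforms equal to the averages over $z$ of
\[
\int\chi q_z\,e^{i\xi t}\,\psi(\xi/M)^M\,dt,\qquad
\int\chi q_z\,e^{i\xi t}\,iM\psi'(\xi/M)\,\psi(\xi/M)^{M-1}\,dt .
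\]

The following bounds are uniform in $z$ and in $t\in\operatorname{supp}\chi$. The $L^2$ bound on $f_{t,z}$ means that sets of small Lebesgue measure have uniformly small probability. It gives constants $\delta,\varepsilon>0$ with $|\psi(u)|\le e^{-\varepsilon u^2}$ for $|u|\le\delta$, and $|\psi(u)|\le1-\varepsilon$ otherwise. It also bounds $\int|\psi|^2$. So both transforms have exponentially small $L^1$ norm on $|\xi|>\delta M$.

Since $\psi(0)=1$ and $\psi'(0)=0$ for all $t$, we have $\partial_t^\ell\psi(u)=O(u^2)$ for $\ell\ge1$, and $\partial_t^\ell\psi'(u)=O(|u|)$ for $\ell\ge0$. For $|\xi|\le\delta M$, the first three $t$-derivatives of $\psi(\xi/M)^M$ and $\psi(\xi/M)^{M-1}$ are therefore bounded, because $(\xi^2/M)^\ell e^{-\varepsilon\xi^2/(2M)}$ is bounded. Three integrations by parts bound both transforms by $C(1+|\xi|)^{-2}$ on this range.

Pointwise, the transforms converge to those of $\chi q$ and $(\chi qv)'$. By Fourier inversion, the two measures have densities converging uniformly to these functions. By Hoeffding's inequality, removing the factor $\chi(T)$ changes the measures on $J$ by an exponentially small total variation. Without that factor, the second measure is $M(r_M(t)-t)$ times the first. Since $(qv)'=cq$, Eq.~\eqref{eq:regular} follows. \qed

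\medskip
\textbf{Theorem~\ref{thm:gap}.} The alternatives exclude each other. Suppose (i) fails. By diagonalisation, there is a subsequence along which $M^2D_M(J)\to0$ for every $J$.

\emph{Step 1: the law of $\theta$.} Let $F^\tau$ be the law proportional to $e^{\tau x}F(dx)$, and put $\mathcal L\Psi(F)=\frac d{d\tau}\Psi(F^\tau)|_{\tau=0}$. Thus $\mathcal LT=\sigma^2$. Let $\Phi=\prod_{i\le n}\phi_i(p_i)$ with each $\phi_i$ continuous on $[0,1]$, and let $\tilde\Phi=\E[\Phi\mid F]$. For $M\ge n$, uniformly in $F$,
\[
\E[M(\pb-T)\Phi\mid F]=\mathcal L\tilde\Phi,\qquad
\E[M(\pb-T)^2\Phi\mid F]=\sigma^2\tilde\Phi+O(M^{-1}).
\]
Let $\chi$ be smooth and compactly supported in $(0,1)$. Expanding $\chi(\pb)$ about $T$, and using $\E|\pb-T|^3=O(M^{-3/2})$, gives
\[
\E[M(T-\pb)\chi(\pb)\Phi]\to-\E\,\mathcal L\bigl(\chi(T)\tilde\Phi\bigr).
\]
On the left we may replace $T$ by $\pi_M$ exactly, and then by $r_M(\pb)$ with error $o(1)$ along the subsequence. By Eq.~\eqref{eq:regular}, the limit also equals $\E[c(T)\chi(T)\tilde\Phi]$. Hence
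\begin{equation}\label{eq:stein}
\E[\mathcal L\Psi+c(T)\Psi]=0
\end{equation}
for $\Psi=\chi(T)\tilde\Phi$. Polynomial approximation in $C^1$ extends this to $\chi(T)$ times any smooth function of finitely many integrals $\int\phi_i\,dF$.

For such a $\Psi$, define
\[
\Psi_\tau(F)=\Psi(F^\tau)\exp\int_0^\tau c(T(F^s))\,ds .
\]
Since $\sigma^2\le T(1-T)$, tilting by $s$ moves $\operatorname{logit}T$ by at most $|s|$. So $\Psi_\tau$ vanishes unless $T$ lies in a compact subset of $(0,1)$. Replacing the integral by Riemann sums gives functions covered by Eq.~\eqref{eq:stein}. They and their $\mathcal L$-derivatives converge uniformly, so Eq.~\eqref{eq:stein} holds for $\Psi_\tau$. Direct differentiation gives $\partial_\tau\Psi_\tau=\mathcal L\Psi_\tau+c(T)\Psi_\tau$. Therefore $\E\Psi_\tau=\E\Psi$. By the monotone class theorem, this identity extends to all non-negative measurable $\Psi$.

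Tilting fixes $g$ and translates $\theta$. With $A_g(\theta)=\int_0^\theta c(K_g'(s))\,ds$, the identity says that $e^{-A_g(\theta)}P(d\theta\mid g)$ is invariant under rational translations for almost every $g$. This measure is locally finite, so
\begin{equation}\label{eq:prior}
P(d\theta\mid g)\propto e^{A_g(\theta)}\,d\theta .
\end{equation}

\emph{Step 2: the expansion.} This step uses only Eq.~\eqref{eq:prior}. Let $\E_M$ denote expectation given the members, and put $\Delta=T-\pb$. Given also the shape, the log-density of $\theta$ has derivative $c(T)-M\Delta$. Integration by parts gives
\[
\E_M\bigl[\phi(T)(c(T)-M\Delta)+\sigma^2\phi'(T)\bigr]=0
\]
for smooth, compactly supported $\phi$. Take $\phi(t)=\chi(t)$ and $\phi(t)=(t-\pb)\chi(t)$, where $\chi=1$ near $J$. By Hoeffding's inequality, up to errors that are exponentially small in $L^2$ on $\{\pb\in J\}$,
\[
M\,\E_M\Delta=\E_M(\chi c)(T),\qquad M\,\E_M\Delta^2=\E_M[\sigma^2+\Delta\,(\chi c)(T)].
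\]
All remainders below are in $L^2$ on this event. The first identity gives $M\E_M\Delta=c(\pb)+o(1)$. The second, with martingale convergence, gives $M\E_M\Delta^2=\sigma^2+o(1)$. Since $\E\Delta^6=O(M^{-3})$, Taylor's formula in the first identity gives
\[
M\,\E_M\Delta=c(\pb)+c'(\pb)\,\E_M\Delta+\tfrac12c''(\pb)\,\E_M\Delta^2+O(M^{-3/2}).
\]
As $\pi_M=\pb+\E_M\Delta$, this proves Eq.~\eqref{eq:expansion}. Subtracting the conditional expectation given $\pb$ yields
\begin{equation}\label{eq:fourth}
M^4D_M(J)=\tfrac14\,\E\bigl[c''(\pb)^2(\sigma^2-\E[\sigma^2\mid\pb])^2;\ \pb\in J\bigr]+o(1).
\end{equation}

\emph{Step 3: the gap.} The right side of Eq.~\eqref{eq:fourth} is bounded for each $J$. If its lower limit is positive for some $J$, then (ii) holds. Otherwise it tends to zero for every $J$ along one subsequence. Then $c''(\pb)\E[\sigma^2\mid\pb]\to c''(T)\sigma^2$ in probability along that subsequence. By Lemma~\ref{lem:overlap}, $c''(T)\sigma^2$ is a function of $T$.

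If $c''$ vanishes identically, Eq.~\eqref{eq:prior} is case (b) of Theorem~\ref{thm:main}, with $0<\alpha<\beta$ by integrability as before. If not, take an interval on which $c''\ne0$. By Eq.~\eqref{eq:prior}, almost every $\mu_g$ has a positive density. So almost all the functions $V_g$ agree on this interval. Almost all shapes are then equal, which is case (a). Either way, (iii) holds.

\emph{Step 4: examples.} Mix two different bounded shapes, with equal weights. Assumption (A) holds for any finite set of shapes, since $e^{\theta x-K_g(\theta)}$ is bounded over $\theta\in\mathbb R$ and $x\in J$. Proposition~\ref{prop:regular} applies whenever $\theta$ has a smooth positive density given each shape.

Conjugate densities with the same $(\alpha,\beta)$ give (iii). Conjugate densities with different $(\alpha,\beta)$ violate Eq.~\eqref{eq:prior}, so they give (i). Finally, use Eq.~\eqref{eq:prior} with $c(t)=1-2t^2$. These densities are integrable because $c(0)>0>c(1)$. Step 2 excludes (i) and Theorem~\ref{thm:main} excludes (iii), so (ii) holds. \qed

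\end{document}
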